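# The Greedy Distortion-Ball Code Can Lose log n Bits on a Memoryless Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito, Yagi and Matsushima gave a variable-length lossy code that selects distortion balls greedily, and asserted that it attains the optimal overflow threshold. Their bounds on the optimal rate are true, but this assertion is false. We determine the worst-case loss of the code on finite-alphabet memoryless sources at blocklength $n$. The classical set-cover argument bounds the loss by $\log n+O(1)$ bits, and we show that this bound is attained. For a four-letter source with squared-error distortion at its zero-rate distortion level, two reproduction words cover all source sequences. The greedy procedure needs exactly $n+2$ words for every odd $n$, however ties are broken, although it is optimal for every even $n$. The logarithmic loss persists when the overflow and excess distortion probabilities are exponentially small. Larger alphabets show that the leading constant of the set-cover bound for two-word codebooks is also sharp. A mixture of two memoryless sources gives the same loss for any prescribed sum of the two probabilities in $(0,1)$. If infinite distortion values are allowed, a memoryless source gives a loss of $\log n+O(1)$ bits at positive rate and at all blocklengths. In contrast, a recent theorem of Tan implies a bounded loss for memoryless sources with finite distortions, an interior distortion level, and a fixed sum of the probabilities in $(0,1)$.

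## I. Introduction

In variable-length *lossless* coding without the prefix condition, an optimal code is obtained by sorting. The source sequences are listed in order of decreasing probability and receive the binary strings
$$w_1=\lambda,\quad w_2=0,\quad w_3=1,\quad w_4=00,\ \ldots,$$
where $\lambda$ is the empty string. This code minimizes the probability that the codeword length exceeds any given threshold [2].

Saito, Yagi and Matsushima [1] proposed a *lossy* counterpart. They list reproduction words one at a time, each time taking a word whose distortion ball covers the largest probability not yet covered. The $i$-th word receives the string $w_i$. We call this the *greedy code*. Its performance is measured as follows.

**Definition 1.** An encoder $f_n:\mathcal X^n\to\{0,1\}^\star$, possibly stochastic, and a decoder $g_n:\{0,1\}^\star\to\mathcal Y^n$ form an $(n,D,R,\epsilon,\delta)$ code if
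$$\Pr\{d_n(X^n,g_n(f_n(X^n)))>nD\}\le\epsilon,\qquad \Pr\{\ell(f_n(X^n))>nR\}\le\delta .$$
Here $d_n$ is the distortion measure and $\ell$ is the length of a string. The infimum of such $R\ge0$ is denoted by $R^*(n,D,\epsilon,\delta)$, and by $\tilde R(n,D,\epsilon,\delta)$ if the encoder must be deterministic.

The achievability proof of [1] asserts that the greedy code attains $R^*$. It rests on the statement that no $j$ balls cover more probability than the first $j$ greedy balls (step (a) in [1, Appendix B], used for [1, Lemma 5]). For arbitrary families of sets, this statement is known to be false [5], [7].

The standard counterexamples, however, consist of specially designed sets. For a memoryless source with additive distortion, one may design only a fixed single-letter matrix. All $|\mathcal Y|^n$ balls are then available to the greedy procedure, and the symmetry between positions creates many ties. We therefore ask:

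> (♦) *How many bits can the greedy code lose on a fixed stationary memoryless source as the blocklength grows, even with the best choice among ties?*

### A. Contributions

The main contribution is the answer to (♦): the worst-case loss is $\log n+O(1)$ bits, as a bound attained for infinitely many $n$. The upper bound (Theorem 1) is the classical set-cover argument. The lower bound (Theorem 2) uses a source with four letters in the plane and squared-error distortion at the zero-rate level. For odd $n$ and $\epsilon=\delta=0$, the optimal threshold is one bit, whereas every greedy code needs $\lfloor\log(n+2)\rfloor$ bits. With larger alphabets, the number of greedy words matches the upper bound up to a factor arbitrarily close to one (Corollary 1).

The second contribution consists of two extensions, each valid under every tie-breaking rule. A mixed memoryless source gives the same loss, for large odd $n$, at any prescribed value of $\epsilon+\delta$ in $(0,1)$ (Theorem 3). A memoryless source with some infinite distortion values gives a logarithmic loss at rate one bit per letter, for all $n\ge2$ and $\epsilon=\delta=0$ (Theorem 4).

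We also record what remains valid. The bounds on $R^*$ and $\tilde R$ in [1] hold with a different code (Lemma 1). Under the hypotheses of the asymptotic theorem of [1], the greedy code loses only $O(1)$ bits (Proposition 1).

### B. Related Works

The procedure of [1] is the greedy algorithm for set cover and maximum coverage. Its guarantees are due to Johnson [5], Lovász [6], and Nemhauser, Wolsey and Fisher [7]; partial covers are treated by Slavík [8]. We claim no novelty for Theorem 1. The familiar bad instance has two sets that cover everything, together with a sequence of further sets, each covering slightly more than half of what remains. We use that pattern. The new point is that a fixed single-letter source reproduces it for $n$ steps, and that none of the exponentially many other balls lets the procedure escape. Structure can help the greedy algorithm, as the results on random instances in [9] show. We know of no earlier unbounded lower bound for a fixed memoryless source.

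The code construction of [1] is also used for the cumulant generating function of codeword lengths [3] and for guessing subject to distortion [4]. We do not examine those criteria.

For optimal codes on memoryless sources, the second-order expansion is due to Ingber and Kochman [10] and Kostina and Verdú [11]. Tan [12] recently determined the third-order term at interior distortion levels. We use his theorem only in Section V.

### C. Organization of the Paper

Section II defines the loss and states the upper and lower bounds. Section III proves the lower bound. Section IV gives the two extensions, Section V treats interior distortion levels, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Bounds on the Loss of the Greedy Code

### A. Problem Formulation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $\log$ has base 2. We write $P$ for the distribution of $X^n$. From Section II-D onward the distortion is additive, $d_n(x^n,y^n)=\sum_i d(x_i,y_i)$. The ball centered at a word $y\in\mathcal Y^n$ is
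$$B(y):=\{x\in\mathcal X^n:d_n(x,y)\le nD\}.$$
Put $\eta:=\epsilon+\delta$. We assume throughout that $\eta<1$, and that the sequences lying in no ball have probability at most $\epsilon$. Without the latter condition no code exists.

**Definition 2.** $M_n(\eta)$ is the least number of balls whose union has probability at least $1-\eta$.

**Definition 3.** A *greedy run* is a sequence of words $y_1,y_2,\ldots$ such that $y_k$ maximizes $P(B(y)\cap U_{k-1})$ over $y\in\mathcal Y^n$, where
$$U_0:=\mathcal X^n,\qquad U_k:=U_{k-1}\setminus B(y_k).$$
Any maximizer may be chosen at each step. For a given run, put
$$u_k:=P(U_k),\qquad K_n(\eta):=\min\{k\ge1:u_k\le\eta\}.$$

The number $K_n(\eta)$ is called $i^*$ in [1]. The decoder of the greedy code maps $w_i$ to $y_i$. The encoder sends $w_i$ for the first $i$ with $x\in B(y_i)$, with one exception. On a part of probability $\epsilon$, made up of the sequences covered last or never, it gives up and sends $\lambda$. Randomization makes this probability exact.

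### B. A Quantity Measuring the Loss

The optimal rate is expressed in [1] through
$$G^\delta_{D,\epsilon}(X^n):=\inf_{P_{Y^n|X^n}}\ \min_{\mathcal W:\,\Pr\{Y^n\in\mathcal W\}\ge1-\delta}\log|\mathcal W|,$$
where the infimum is subject to $\Pr\{d_n(X^n,Y^n)>nD\}\le\epsilon$. The following elementary lemma identifies this quantity and the performance of the greedy code.

**Lemma 1.**

1. We have $G^\delta_{D,\epsilon}(X^n)=\log M_n(\eta)$ and
$$\lfloor\log M_n(\eta)\rfloor=nR^*(n,D,\epsilon,\delta)\le n\tilde R(n,D,\epsilon,\delta)\le\lfloor\log(M_n(\eta)+1)\rfloor .$$
2. The least threshold $nR$ at which the greedy code is an $(n,D,R,\epsilon,\delta)$ code is $\lfloor\log K_n(\eta)\rfloor$. No other encoder does better with the same decoder.

*Proof:* See Appendix A. ∎

Since $\log(M+1)\le\log M+(\log e)/M$, part 1 implies the one-shot bounds of [1, Theorems 1 and 2]. By the two parts together, the greedy code wastes exactly the following number of bits.

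**Definition 4.** The *loss* of a greedy run is
$$\Delta_n(\eta):=\lfloor\log K_n(\eta)\rfloor-\lfloor\log M_n(\eta)\rfloor .$$

### C. Upper Bound for General Sources

Suppose that $M$ balls leave probability $u^*$ uncovered. Together they cover at least $u_k-u^*$ of the probability of $U_k$, so one of them covers at least $(u_k-u^*)/M$. Every greedy run therefore satisfies
$$u_k-u_{k+1}\ge\frac{u_k-u^*}{M}.\tag{1}$$

**Theorem 1.** Let $p_*$ be the least positive probability of a source sequence, and let $M=M_n(\eta)$. If $M=1$, then $K_n(\eta)=1$. If $M\ge2$, every greedy run satisfies
$$K_n(\eta)\le2+\frac{\ln(1/p_*)}{\ln\frac{M}{M-1}}\le M\left(1+\ln\frac1{p_*}\right).\tag{2}$$
In particular, for a fixed memoryless source or a fixed finite mixture of such sources, $\Delta_n(\eta)\le\log n+O(1)$ uniformly in $\eta$.

*Proof:* The case $M=1$ holds because the first greedy ball is a largest ball. Let $M\ge2$, and take $M$ balls that leave probability $u^*\le\eta$ uncovered. By (1), $u_k-u^*\le(1-1/M)^k$. Hence $u_k\le u^*+p_*$ for
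$$k=\left\lceil\frac{\ln(1/p_*)}{\ln\frac M{M-1}}\right\rceil .$$
If $u_k>\eta$, one of the $M$ balls contains a sequence of positive probability from $U_k$. The next step then gains at least $p_*$, so $u_{k+1}\le\eta$. This proves the first inequality in (2). The second follows from $\ln\frac M{M-1}\ge\frac1M$. For the sources named in the theorem, $\ln(1/p_*)=O(n)$. ∎

For a memoryless source whose least positive letter probability is $p_{\min}$, the case $M=2$ of (2) reads
$$K_n(\eta)\le2+n\log\frac1{p_{\min}}.\tag{3}$$

### D. Lower Bound for a Memoryless Source

Fix an integer $r\ge1$ and a number $p\in(\frac12,\frac35]$, and put $q:=1-p$. Let
$$\mathcal X=\{-1,1\}^{r+1},\qquad\mathcal Y=\{-\tfrac12,\tfrac12\}\times\{0,1\}^r,\qquad d(x,y)=\|x-y\|^2,\qquad D=r+\tfrac54.\tag{4}$$
The source is stationary and memoryless. Each letter $(S,T_1,\ldots,T_r)$ has independent coordinates, with $S$ uniform and $\Pr\{T_j=1\}=p$. For $r=1$, both alphabets consist of four points in the plane.

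For odd $n$, let
$$\rho_n:=2^{1-n}\binom n{(n+1)/2}=\Theta(n^{-1/2}).$$
This is the probability that a sum of $n$ independent uniform signs has absolute value one.

**Theorem 2.** For the source (4), $M_n(0)=2$ for all $n\ge1$. Moreover, every greedy run has the following behavior.

1. If $n$ is odd, then $u_1\ge\rho_nq$,
$$u_k=\rho_nq^k\quad(2\le k\le rn),\qquad u_{rn+1}=\tfrac12\rho_nq^{rn},\qquad u_{rn+2}=0.$$
Consequently, for $0\le\eta<\frac12\rho_nq^{rn}$,
$$M_n(\eta)=2,\qquad K_n(\eta)=rn+2.$$
2. If $n$ is even, then $u_2=0$, and $K_n(\eta)=M_n(\eta)$ for all $\eta$.

*Proof:* See Section III. ∎

**Corollary 1.** The following statements hold for every greedy run.

1. For the source (4) with $r=1$ and odd $n$, we have $\Delta_n(0)=\lfloor\log(n+2)\rfloor-1$.
2. For the same source, if $c>0$ is fixed and $0\le\eta_n\le2^{-cn}$, then $\Delta_n(\eta_n)=\log n+O(1)$ along odd $n$.
3. For every $\gamma>0$, there is a source of the form (4) such that, for all odd $n$,
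$$M_n(0)=2,\qquad K_n(0)\ge(1-\gamma)\,n\log\frac1{p_{\min}} .$$

Thus neither the order of the loss in Theorem 1 nor the leading constant in (3) can be improved for memoryless sources.

*Proof:* Part 1 is immediate. For part 2, let $k=\lfloor c'n\rfloor$ with $c'=\min\{1,c/(2\log(1/q))\}$. For large odd $n$ we have $u_k\ge\rho_n2^{-cn/2}>\eta_n$. Hence $k<K_n(\eta_n)\le n+2$. Also $M_n(\eta_n)=2$, because a largest ball leaves $u_1>\eta_n$ uncovered.

For part 3, note that $\log(1/p_{\min})=1+r\log(1/q)$. The ratio $r/(1+r\log(1/q))$ tends to one as $r\to\infty$ and $q\uparrow\frac12$. ∎

**Remark 1.** Take $r=1$, $p=\frac35$ and $n=3$. The first two greedy balls cover probability $0.88$, whereas the best two balls cover probability $1$. At $\epsilon=\delta=0$ we have $i^*=5$ and $G^\delta_{D,\epsilon}(X^3)=1$. This contradicts the identity $\log i^*=G^\delta_{D,\epsilon}$ used in [1].

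## III. Proof of the Lower Bound

### A. Outline of the Construction

For a source letter $(s,t_1,\ldots,t_r)$ and a reproduction letter $(\sigma/2,z_1,\ldots,z_r)$, expanding the squares gives
$$d(x,y)-D=-\sigma s+\sum_{j=1}^rz_j(1-2t_j).\tag{5}$$
The term $1-2T_j$ equals $-1$ with probability $p$ and $3$ with probability $q$. Its mean $3-4p$ is positive, so $D=\min_yE[d(X,y)]$ is the zero-rate distortion level.

Let $\mathcal I:=\{1,\ldots,n\}\times\{1,\ldots,r\}$. We write the source sequence as $(\mathbf S,\mathbf T)$, with $\mathbf S\in\{-1,1\}^n$ and $\mathbf T=(T_\ell)_{\ell\in\mathcal I}$. A reproduction word is a pair $(\boldsymbol\sigma,Z)$, where $\boldsymbol\sigma\in\{-1,1\}^n$ and $Z\subseteq\mathcal I$ lists the coordinates at which $z=1$. By (5), its ball is the event
$$B(\boldsymbol\sigma,Z)=\{\langle\boldsymbol\sigma,\mathbf S\rangle\ge H_Z\},\qquad H_Z:=\sum_{\ell\in Z}(1-2T_\ell).\tag{6}$$

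The balls of $(\boldsymbol\sigma,\emptyset)$ and $(-\boldsymbol\sigma,\emptyset)$ together cover everything. No single ball does, since $B(\boldsymbol\sigma,Z)$ misses the sequence with $\mathbf S=-\boldsymbol\sigma$ and all $T_\ell=-1$. Hence $M_n(0)=2$.

The greedy procedure misses this pair for the following reasons.

- For odd $n$, the sum $\langle\boldsymbol\sigma,\mathbf S\rangle$ is odd. A single element of $Z$ gains the value $-1$ with probability $p$ and loses the value $+1$ with probability $q<p$. Any larger $Z$ is unprofitable. The first greedy word therefore has $|Z|=1$, and its ball is not one of a covering pair.
- After two steps, all uncovered sequences lie on the two layers where one fixed sum of signs equals $\pm1$.
- On these layers, a word with $Z=\emptyset$ covers half of what remains, while a word using one new coordinate $\ell$ can cover the fraction $p>\frac12$. The remainder has the same form, so this repeats until all $rn$ coordinates are used.

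The next subsection bounds the gain of every word at once.

### B. The Gain of an Arbitrary Word

Let $A$ be a symmetric integer-valued random variable, independent of a random variable $H$. Conditioning on $|A|$ gives
$$\Pr\{A\ge H\}=\tfrac12+\tfrac12E[\phi_H(|A|)],\qquad\phi_H(a):=\Pr\{H\le-a\}-\Pr\{H>a\}.\tag{7}$$
Let $\Sigma_m$ be a sum of $m$ independent variables, each equal to $-1$ with probability $p$ and to $3$ with probability $q$. Write $\phi_m:=\phi_{\Sigma_m}$.

**Lemma 2.** We have $\phi_1(1)=p-q$, and $\phi_1(a)=0$ for odd $a\ge3$. If $m\ne1$, then $\phi_m(a)\le0$ for every odd $a\ge1$.

*Proof:* See Appendix B. ∎

**Lemma 3.** Let $n$ be odd. Let $\mathcal E\subseteq\{-1,1\}^n$ be nonempty with $\mathcal E=-\mathcal E$, let $F\subseteq\mathcal I$, and put
$$V:=\{\mathbf S\in\mathcal E,\ T_\ell=-1\text{ for all }\ell\in F\}.$$
If $Z=\{\ell\}$ with $\ell\notin F$, then
$$P(B(\boldsymbol\sigma,Z)\mid V)=\frac12+\frac{p-q}2\Pr\{|\langle\boldsymbol\sigma,\mathbf S\rangle|=1\mid\mathbf S\in\mathcal E\}\le p.\tag{8}$$
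For every other $Z$, we have $P(B(\boldsymbol\sigma,Z)\mid V)\le\frac12$.

*Proof:* Given $V$, the variable $\langle\boldsymbol\sigma,\mathbf S\rangle$ is odd, symmetric and independent of $H_Z$. The variable $H_Z$ is distributed as $\Sigma_m+3f$, where $m=|Z\setminus F|$ and $f=|Z\cap F|$. We apply (7) in three cases.

- If $m\ne1$, then $\phi_{\Sigma_m+3f}(a)\le\phi_m(a)\le0$ for odd $a\ge1$, by Lemma 2.
- If $m=1$ and $f\ge1$, then $H_Z\ge2$, so $\phi_{H_Z}(a)\le0$ for $a\ge1$.
- If $m=1$ and $f=0$, Lemma 2 gives (8). ∎

### C. Proof of Theorem 2 for Odd Blocklengths

Fix any greedy run. We determine its uncovered sets.

**The first step.** Apply Lemma 3 with $\mathcal E=\{-1,1\}^n$ and $F=\emptyset$. The words with $|Z|=1$ cover probability $\frac12+\frac{p-q}2\rho_n$, and all others cover at most $\frac12$. The first word is therefore $(\boldsymbol\tau,\{\ell_1\})$ for some $\boldsymbol\tau$ and $\ell_1$. Put $A:=\langle\boldsymbol\tau,\mathbf S\rangle$, and for $F\subseteq\mathcal I$ define
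$$V_F:=\{|A|=1,\ T_\ell=-1\text{ for all }\ell\in F\},\qquad P(V_F)=\rho_nq^{|F|}.$$
By (6),
$$U_1=V_{\{\ell_1\}}\cup\{A\le-3\}.\tag{9}$$
In particular, $u_1\ge\rho_nq$.

**Steps $2$ to $rn$.** Let $1\le k<rn$, and suppose that
$$V_F\subseteq U_k\subseteq V_F\cup\{A\le-3\}\qquad\text{for some }F\text{ with }|F|=k.\tag{10}$$
We claim that $U_{k+1}=V_{F\cup\{\ell\}}$ for some $\ell\notin F$.

By Lemma 3 with $\mathcal E=\{\mathbf s:|\langle\boldsymbol\tau,\mathbf s\rangle|=1\}$, every word leaves at least the probability $qP(V_F)$ uncovered inside $V_F$.

Now take any $\ell'\notin F$ and consider the word $(-\boldsymbol\tau,\{\ell'\})$. It covers all of $\{A\le-3\}$, because $H_{\{\ell'\}}\le3$. On $\{|A|=1\}$ it covers exactly the sequences with $T_{\ell'}=1$. It therefore leaves exactly $V_{F\cup\{\ell'\}}$, which has probability $qP(V_F)$.

Hence the greedy word also leaves probability exactly $qP(V_F)$. Every source sequence has positive probability, so two conclusions follow. First, the greedy word leaves nothing outside $V_F$. Second, it covers the fraction $p$ of $V_F$. By Lemma 3, it must then be of the form $(\boldsymbol\sigma,\{\ell\})$, with $\ell\notin F$ and $|\langle\boldsymbol\sigma,\mathbf s\rangle|=1$ for all $\mathbf s\in\mathcal E$. Such a word covers exactly the part of $V_F$ on which $T_\ell=1$. This proves the claim.

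By (9) and induction, $u_k=\rho_nq^k$ for $2\le k\le rn$, and $U_{rn}=V_{\mathcal I}$. The last equality also holds if $rn=1$, since $\{A\le-3\}$ is then empty.

**The last two steps.** On $V_{\mathcal I}$ we have $H_Z=3|Z|\ge0$. A word $(\boldsymbol\sigma,Z)$ can therefore cover only sequences with $\langle\boldsymbol\sigma,\mathbf S\rangle>0$. By symmetry, these form half of $V_{\mathcal I}$, and the word $(\boldsymbol\sigma,\emptyset)$ covers that half. So if $(\boldsymbol\sigma,Z)$ is the next greedy word, then
$$U_{rn+1}=V_{\mathcal I}\cap\{\langle\boldsymbol\sigma,\mathbf S\rangle<0\},\qquad u_{rn+1}=\tfrac12\rho_nq^{rn}.$$
The word $(-\boldsymbol\sigma,\emptyset)$ covers this set, so $u_{rn+2}=0$.

For $\eta<u_{rn+1}$ we obtain $K_n(\eta)=rn+2$. A largest ball leaves $u_1>\eta$ uncovered, so $M_n(\eta)=2$. ∎

### D. Proof of Theorem 2 for Even Blocklengths

Let $A$ be a sum of $n$ independent uniform signs. It takes even values. Put $\pi_0:=\Pr\{A=0\}$. By (7), a word with $|Z|=m$ covers probability $\frac12+\frac12E[\phi_m(|A|)]$. For $m=0$, the expectation equals $\pi_0$. We show that it is smaller for all $m\ge1$.

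For $m=1$, we have $\phi_1(0)=p-q<1$ and $\phi_1(a)\le0$ for $a\ge2$, which suffices.

For $m\ge2$ and even $a\ge0$, Lemma 2 gives
$$\phi_m(a)\le\phi_m(a+1)+\Pr\{\Sigma_m=-a\}\le\Pr\{\Sigma_m=-a\}.$$
Moreover, $\Pr\{|A|=a\}<2\pi_0$ for $a\ge2$, and $\Pr\{\Sigma_m\le-1\}>0$. Hence
$$\begin{aligned}E[\phi_m(|A|)]&<\pi_0\big(\Pr\{\Sigma_m=0\}+2\Pr\{\Sigma_m\le-1\}\big)\\&\le\pi_0\big(\Pr\{\Sigma_m\le0\}+\Pr\{\Sigma_m>1\}\big)\le\pi_0,\end{aligned}$$
where the second inequality uses $\phi_m(1)\le0$.

The first greedy word is thus $(\boldsymbol\tau,\emptyset)$ for some $\boldsymbol\tau$. The word $(-\boldsymbol\tau,\emptyset)$ covers the rest, so $u_2=0$. Since the first greedy ball is a largest ball, $K_n(\eta)=M_n(\eta)$ for all $\eta$. ∎

## IV. Extensions of the Lower Bound

In this section, the *basic source* is the source (4) with $r=1$ and $p=\frac35$. Its alphabets and distortion measure are denoted by $\mathcal X_0$, $\mathcal Y_0$ and $d_0$, and $D=\frac94$.

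### A. Fixed Overflow and Excess Distortion Probabilities

**Theorem 3.** Fix $\eta\in(0,1)$. There is a mixture of two stationary memoryless sources, with a finite additive distortion measure, that has the following property. For all sufficiently large odd $n$ and every greedy run,
$$M_n(\eta)=2,\qquad K_n(\eta)=n+2 .$$
Thus, whenever $\epsilon+\delta=\eta$, the optimal threshold is one bit and that of the greedy code is $\lfloor\log(n+2)\rfloor$ bits.

*Proof:* Let $\mathcal Y=\{1,\ldots,12\}$, and fix a surjection $\psi:\mathcal Y\to\mathcal Y_0$. Let $\mathcal X$ be the disjoint union of $\mathcal X_0$ and $\{1,\ldots,12\}$. Define
$$d(x,y)=\begin{cases}d_0(x,\psi(y)),&x\in\mathcal X_0,\\ D+\mathbf 1\{x\ne y\},&x\in\{1,\ldots,12\}.\end{cases}$$
With probability $1-\eta$, the whole sequence is drawn from the basic source. With probability $\eta$, it is uniform on $\{1,\ldots,12\}^n$. Every sequence of positive probability lies in some ball, so codes exist for all $\epsilon\ge0$.

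The first component contributes an integer multiple of $(1-\eta)10^{-n}$ to the probability of any set. The second contributes $\eta12^{-n}$ to the probability of any ball. Let $n$ be odd and so large that
$$(n+1)\,\eta\,12^{-n}<(1-\eta)10^{-n}.\tag{11}$$

By (11), each greedy word must maximize its gain in the first component. Applying $\psi$ letter by letter to the run therefore gives a greedy run for the basic source. By Theorem 2, this run covers the first component after exactly $n+2$ steps. Hence $u_{n+2}\le\eta$, while
$$u_{n+1}\ge(1-\eta)10^{-n}+\eta-(n+1)\,\eta\,12^{-n}>\eta .$$
So $K_n(\eta)=n+2$. Two words cover the first component, and one word does not suffice because $u_1>\eta$. So $M_n(\eta)=2$. ∎

### B. Positive Rate and All Blocklengths

Here we allow the distortion value $+\infty$, as in [11]. The definitions and results of Sections II-A to II-C depend only on the balls, so they are unaffected. Equivalently, one may truncate $d_n$ at $nD+1$, which gives a finite but nonadditive distortion measure.

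**Theorem 4.** There is a stationary memoryless source on eight letters, with an additive distortion measure taking values in $[0,+\infty]$, whose rate-distortion function at $D$ equals one bit and for which the following holds. For every $n\ge2$ and every greedy run,
$$M_n(0)=2^{n+1}-1,\qquad K_n(0)=2^{n+1}-1+n2^{n-2}.$$
Consequently, $\Delta_n(0)=\lfloor\log(n+7)\rfloor-2$.

*Proof:* A source letter is a pair $(C,X_0)$, where $C$ is a uniform bit independent of a basic source letter $X_0$. The reproduction alphabet is $\{0,1\}\times\mathcal Y_0$. Define
$$d\big((c,x),(\hat c,y)\big)=\begin{cases}+\infty,&c\ne\hat c,\\ D,&c=\hat c=0,\\ d_0(x,y),&c=\hat c=1.\end{cases}$$
Finite mean distortion requires that $C$ be reproduced exactly. Doing so with the constant choice $y=(\frac12,0)$ gives mean distortion $D$, by (5). The rate-distortion function at $D$ therefore equals one bit.

Divide the source sequences into $2^n$ cells according to $c^n$. Each ball lies in a single cell. Until everything is covered, each greedy word has positive gain and maximizes the gain within its own cell. So the words chosen in a cell form a greedy run for the source conditioned on that cell.

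If $c^n$ has $m\ge1$ ones, the balls in its cell depend only on those $m$ positions. They are the balls of the basic source at blocklength $m$. By Theorem 2, the optimal cover of this cell has two words. The greedy run uses $m+2$ words if $m$ is odd, and two if $m$ is even. The cell with $m=0$ takes one word in both cases.

Summing over the cells and using $\sum_{m\text{ odd}}m\binom nm=n2^{n-2}$ gives the two counts. The value of $\Delta_n(0)$ follows from $n+7\le K_n(0)/2^{n-2}<n+8$. ∎

**Remark 2.** If ties may be broken adversarially, a simpler example has finite distortions and positive rate. Let $(S,T)$ be uniform on $\{0,1\}^2$, let $\mathcal Y=\{0,1,\mathsf e\}$, and let $D=0$. The distortion is zero if $y=s$, or if $y=\mathsf e$ and $t=1$. Otherwise it is one.

Every ball has probability $2^{-n}$, and the words without $\mathsf e$ give a partition. So $M_n(0)=2^n$, and one greedy run is optimal.

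Another run proceeds in $n$ phases. Phase $i$ takes the $2^{n-1}$ words that have $\mathsf e$ at position $i$ only. At its start the uncovered set is $\{t_1=\cdots=t_{i-1}=0\}$, so no word gains more than $2^{-n-i+1}$. The balls of phase $i$ are disjoint and attain this value. After all phases, $2^n$ further words are needed, for a total of $(n+2)2^{n-1}$. A good tie-breaking rule removes this loss, whereas no rule removes the losses in Theorems 2–4.

## V. Asymptotics at Interior Distortion Levels

We now consider a stationary memoryless source with a finite additive distortion measure, under the condition
$$E\big[\min_yd(X,y)\big]<D<\min_yE[d(X,y)].\tag{12}$$
Let $R_X(D)$ and $V_X(D)$ be the rate-distortion and rate-dispersion functions [11], and let $Q$ be the standard Gaussian tail function. We use the following result, which includes the case $V_X(D)=0$.

**Theorem 5** (Tan [12, Theorem 1]). Under (12), uniformly for $\eta$ in any compact subinterval of $(0,1)$,
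$$\log M_n(\eta)=nR_X(D)+\sqrt{nV_X(D)}\,Q^{-1}(\eta)+\tfrac12\log n+O(1).\tag{13}$$

**Proposition 1.** Under (12), for every fixed $\eta\in(0,1)$, we have $\Delta_n(\eta)=O(1)$ uniformly over greedy runs. The greedy code therefore attains the expansion (13).

*Proof:* By (1), each step taken while $u_k>\eta'+\theta$ gains more than $\theta/M_n(\eta')$. Hence a run reaches the level $\eta'+\theta$ within $\lceil M_n(\eta')/\theta\rceil$ steps from its start. Once it has reached $\eta'+2\theta$, it needs at most $M_n(\eta')$ further steps.

If $V_X(D)=0$, take $\eta'=\theta=\eta/2$. By (13), $M_n(\eta/2)=O(M_n(\eta))$, and the claim follows.

If $V_X(D)>0$, put $\theta=n^{-1/2}$, $\eta_j=\eta+j\theta$ and $J=\lfloor(1-\eta)\sqrt n/2\rfloor$. For large $n$, the points $\eta_{-1},\ldots,\eta_J$ lie in $[\eta/2,(1+\eta)/2]$. On this interval, the derivative of $Q^{-1}$ lies between two negative constants. By (13), there are constants $c,C>0$ such that
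$$M_n(\eta_j)\le C2^{-cj}M_n(\eta)\qquad(-1\le j\le J).$$
Counting the steps needed to reach $\eta_J,\eta_{J-1},\ldots,\eta_0$ in turn gives
$$K_n(\eta)\le\big\lceil\sqrt n\,M_n(\eta_{J-1})\big\rceil+\sum_{j=0}^{J-1}M_n(\eta_{j-1})=O(M_n(\eta)).\qquad∎$$

## VI. Concluding Remarks

The greedy code of [1] loses at most $\log n+O(1)$ bits on any fixed finite-alphabet memoryless source. A four-letter source attains this loss at odd blocklengths under every tie-breaking rule. Memorylessness alone therefore does not improve the general set-cover guarantee. By Proposition 1, an unbounded loss on a memoryless source with finite distortions requires a distortion level outside the interior range (12), or a value of $\epsilon+\delta$ that is not fixed in $(0,1)$.

Two questions remain for memoryless sources with finite additive distortion. Can the loss be unbounded under every tie-breaking rule at positive rate? Can it be unbounded at a fixed $\epsilon+\delta\in(0,1)$ and a boundary distortion level? Theorem 4 settles the first only with infinite distortion values, and Theorem 3 gives a fixed $\epsilon+\delta$ only for a mixed source.

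## Appendix A: Proof of Lemma 1

Write $M=M_n(\eta)$. There are $2^{j+1}-1$ binary strings of length at most $j$, and $\ell(w_i)=\lfloor\log i\rfloor$.

*Converse bounds.* In any $(n,D,R,\epsilon,\delta)$ code, with probability at least $1-\eta$ there is neither overflow nor excess distortion. The balls of the words decoded from the strings of length at most $nR$ must therefore cover probability at least $1-\eta$. This gives $nR\ge\lfloor\log M\rfloor$. For the greedy decoder, it gives $nR\ge\lfloor\log K_n(\eta)\rfloor$. The same union bound shows that every set $\mathcal W$ in the definition of $G^\delta_{D,\epsilon}(X^n)$ has at least $M$ elements.

*Stochastic codes.* Take $M$ words that cover probability at least $1-\eta$, and assign them the strings $w_1,\ldots,w_M$. Also assign to every word of $\mathcal Y^n$ its own long string, of length greater than $\log(M+1)$. Let $L$ be the set of sequences that are not covered by the $M$ words but lie in some ball.

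A covered sequence is sent by the short string of a word that covers it. A sequence in $L$ is sent, with a suitable fixed probability, by the long string of a word that covers it. We choose this probability so that long strings have total probability $\min\{\delta,P(L)\}$. In all other cases the encoder sends $\lambda$.

If $P(L)\le\delta$, only sequences lying in no ball suffer excess distortion. Otherwise the excess distortion probability is at most $\eta-\delta=\epsilon$. Hence $nR^*\le\lfloor\log M\rfloor$. The output belongs to the $M$ chosen words with probability at least $1-\delta$, so $G^\delta_{D,\epsilon}(X^n)\le\log M$.

*Deterministic codes.* Order $L$, and use long strings on the longest initial segment whose probability is at most $\delta$. If this segment is all of $L$, we are done. Otherwise, add one word that covers the next sequence of $L$ and give it the string $w_{M+1}$. The segment and this sequence together have probability greater than $\delta$, so the excess distortion probability is at most $\epsilon$. Hence $n\tilde R\le\lfloor\log(M+1)\rfloor$.

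*The greedy code.* At an integer threshold $j$, its overflow probability is $\max\{u_{2^{j+1}-1}-\epsilon,0\}$. This is at most $\delta$ exactly when $2^{j+1}-1\ge K_n(\eta)$, that is, when $j\ge\lfloor\log K_n(\eta)\rfloor$. ∎

## Appendix B: Proof of Lemma 2

The cases $m=0$ and $m=1$ follow from the definition. Let $m\ge2$, and let $a\ge1$ be odd. Write $\Sigma_m=4N-m$, where $N$ is binomial with parameters $m$ and $q$.

To each integer $j\ge0$ with $4j-m\le-a$, associate $j':=\lceil m/2\rceil-j$. This map is injective.

- If $m$ is odd, then $4j'-m=2-(4j-m)\ge a+2$.
- If $m$ is even, then $4j-m$ is even and hence at most $-a-1$. So $4j'-m=-(4j-m)\ge a+1$.

In both cases $4j'-m>a$ and $j<j'\le\lceil m/2\rceil$. Since $m-j-j'=\lfloor m/2\rfloor$,
$$\frac{\Pr\{N=j'\}}{\Pr\{N=j\}}=\prod_{i=j+1}^{j'}\left(\frac qp\cdot\frac{i+\lfloor m/2\rfloor}{i}\right).$$
For $i\le\lceil m/2\rceil$ and $m\ge2$,
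$$\frac{i+\lfloor m/2\rfloor}i\ge1+\frac{\lfloor m/2\rfloor}{\lceil m/2\rceil}\ge\frac32\ge\frac pq .$$
Every factor of the product is therefore at least one. Summing over $j$ gives $\Pr\{\Sigma_m\le-a\}\le\Pr\{\Sigma_m>a\}$. ∎
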